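# Stable list recovery of all sparse vectors from $(1+\epsilon)k$ measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of $k$-sparse vectors in $\mathbb R^n$ from $m$ noisy linear measurements, in the linear regime $k=\beta n$, $m=\alpha n$. The lower restricted isometry constant of a Gaussian matrix is positive for all $\beta<\alpha$, but the efficient algorithms analyzed through such constants cover only a small part of that range. We show that a suitably designed matrix makes the whole range algorithmically accessible. For all $0<\beta<\alpha<1$ we construct a matrix $A$ with $\|A\|\le1$ and a polynomial-time decoder. Given any $y$, the decoder returns at most $L$ vectors, and every $k$-sparse $x$ lies within $C\|Ax-y\|_2$ of one of them. The constants $C$ and $L$ do not depend on $n$. No finite list suffices when $\beta>\alpha$, and a single output does not suffice when $\beta>\alpha/2$. The construction uses meromorphic functions on a Riemann surface glued along an expander, and the decoder interpolates a differential equation on that surface.

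**Index Terms: Restricted isometry constants; compressed sensing; list decoding; expanders.**

## 1 Introduction

Let $A$ be a real $m\times n$ matrix, let $x$ have at most $k$ nonzero entries, and suppose that we observe
$$y=Ax+\text{noise}.$$
We work in the linear regime, where $\beta=k/n$ and $\alpha=m/n$ are constants. The sensitivity of this problem to noise is governed by
$$\xi_{uric}=\max_{\|x\|_2=1,\ \|x\|_0\le k}\|Ax\|_2,\qquad \xi_{lric}=\min_{\|x\|_2=1,\ \|x\|_0\le k}\|Ax\|_2 .$$
Candès, Romberg and Tao [7, 8] used these quantities to obtain a guarantee with three features. It holds for all sparse vectors at once, the decoder is efficient, and arbitrary noise is amplified only by a constant. For Gaussian matrices the estimates were sharpened in [4, 2], and then by Stojnic [22], whose paper is our starting point.

These estimates keep $\xi_{lric}/\xi_{uric}$ away from zero whenever $\beta<\alpha$. Moreover, as the introduction of [22] points out, the sparse solution is usually still unique beyond $\beta=\alpha/2$. Yet the tables of lower bounds in [22] stop at $\beta/\alpha=1/2$, on the grounds that the small constants beyond that point may be of little use. We ask whether the three features can coexist on the entire range $\beta<\alpha$.

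If $2k>m$, then some two $k$-sparse vectors have the same image, so a guarantee for all vectors must allow a list of answers. If $k>m$, then a whole line of $k$-sparse vectors is mapped to zero, and no finite list suffices. The most one can ask for is therefore a list $\mathcal D(y)$, for any $\beta<\alpha$, with
$$|\mathcal D(y)|\le L,\qquad \min_{\hat x\in\mathcal D(y)}\|\hat x-x\|_2\le C\|Ax-y\|_2\quad\text{for all $y$ and all $k$-sparse $x$}, \tag{1}$$
where $\|A\|\le 1$ and $C,L$ do not depend on $n$. Our main result, Theorem 4, achieves (1) in polynomial time.

The established approaches each give up part of this.

- $\ell_1$-minimization recovers all sparse vectors only below its strong threshold [9, 23]. For Gaussian matrices this is about $\beta=0.239$ even as $\alpha\to1$ [11].
- Spatial coupling reaches $\beta<\alpha$ for random signals with a known distribution [18, 10], with no guarantee for all vectors.
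- Reed–Solomon decoding [1] and list decoding [20] apply to exact data. The underlying Vandermonde matrices have exponentially ill-conditioned submatrices in the linear regime (see [19]).

The closest precursor of our decoder is the hidden-derivative interpolation of Brakensiek, Chen, Putterman, Zhang and Zheng [5] (see also Jeronimo [16]). It extends the Guruswami–Sudan method [13] and list decodes Reed–Solomon codes up to capacity. Lemma 3 below is a version of their count. That method is exact algebra: many zeros force a function to vanish, and the resulting differential equation is solved symbolically. Our task is to replace both steps by arguments whose constants do not depend on $n$.

The paper is organized as follows. Section 2 constructs the matrix from a space of functions for which many small values force smallness almost everywhere. Section 3 uses a differential equation to confine most blocks of the solution to sets of low dimension. Section 4 turns these sets into a bounded list of coarse approximations. Section 5 lifts coarse approximation to (1) and gives some consequences, and Section 6 concludes.

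For a vector $u$ of any length $l$ we write $\|u\|_*=\|u\|_2/\sqrt l$, and $\operatorname{dist}_*$ denotes the associated distance. For a holomorphic function we write $\|f\|_{(R)}=\sup_{|z|<R}|f(z)|$. Constants never depend on $n$, which is always assumed large.

## 2 Designing the matrix

### 2.1 A surface glued along an expander

We use the Margulis–Gabber–Galil expanders [15, Section 8]. For every perfect square $N$ there are explicit permutations $\pi_1,\dots,\pi_8$ of $[N]$ with $\pi_{\bar j}=\pi_j^{-1}$, where $\bar j=j\pm4$. All nontrivial eigenvalues of the normalized adjacency matrix of the resulting graph have modulus at most $0.9$.

Let $a_j=10j$ and $0<t<1$. Take $N$ copies, called *pieces*, of the Riemann sphere with the eight discs $|z-a_j|<t$ removed. Glue the $j$th boundary circle of piece $v$ to the $\bar j$th circle of piece $\pi_jv$ by
$$\phi_j(z)=a_{\bar j}+\frac{t^2}{z-a_j}.$$
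The result is a compact connected Riemann surface $X$. It is an unramified cover of the genus 4 surface $X_0$ obtained for $N=1$. Complex conjugation acts on both surfaces.

Let $\mathcal F_D$ be the real vector space of meromorphic functions $f=(f_v)_{v\in[N]}$ on $X$ that are real on the real axes and whose only poles are at the $N$ points $\infty$, each of order at most $D$. Then $\mathcal F_D\mathcal F_{D'}\subset\mathcal F_{D+D'}$, and a nonzero $f\in\mathcal F_D$ has at most $DN$ zeros. Put $z_i=1/i$.

**Lemma 1.** *Let $D\ge8$, and let $t$ be rational and small enough in terms of $D$. For every $N$ there is a linear map $\zeta\mapsto f^\zeta$ from $\mathbb R^{N\times(D-7)}$ to $\mathcal F_D$ such that*
$$f^\zeta_v(z_i)=\zeta_{v,i}\quad(i\le D-7),\qquad \|f^\zeta_v\|_{(4)}\le C_D\|\zeta\|_\infty .$$
*The functions $f_v^\zeta$ can be computed on $|z|\le4$ to any inverse polynomial accuracy in polynomial time.*

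*Proof.* Consider tuples $g=(g_{v,j})$, where $g_{v,j}$ is bounded and holomorphic on $|z-a_j|<1$, real on the real axis, and zero at $a_j$. Give them the supremum norm. Set $h_{v,j}=g_{\pi_jv,\bar j}\circ\phi_j$. This function is holomorphic for $|z-a_j|>t^2$, and the Schwarz lemma gives $|h_{v,j}(z)|\le t^2\|g\|/|z-a_j|$. Let $p_v$ be the polynomial of degree at most $D$ determined by the $D+1$ conditions
$$p_v(a_j)=-\sum_{l\ne j}h_{v,l}(a_j),\qquad p_v(z_i)=\zeta_{v,i}-\sum_lh_{v,l}(z_i).$$
The map $g\mapsto(p_v+\sum_{l\neq j}h_{v,l})_{v,j}$ is affine, and its linear part has norm $O_D(t^2)\le1/2$. It therefore has a unique fixed point, which is linear in $\zeta$ and has norm $O_D(\|\zeta\|_\infty)$.

At the fixed point put $f_v=p_v+\sum_lh_{v,l}$. Near the $j$th circle,
$$f_v(z)=g_{v,j}(z)+g_{\pi_jv,\bar j}(\phi_jz)=f_{\pi_jv}(\phi_jz),$$
so $f\in\mathcal F_D$. The iteration converges geometrically. Each new iterate extends boundedly to $|z-a_j|<5$, so its Taylor series also converges geometrically on $|z-a_j|\le 1$. Hence logarithmically many iterations, terms and digits suffice. ∎

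We evaluate functions at $z_1,\dots,z_M$ in every piece, which gives $n=MN$ *evaluation points*.

We also need to differentiate. The line bundle $T_{X_0}(14\cdot\infty)$ has degree 8, twice the genus, so by Riemann–Roch it has no base points. Its real sections span all its sections, so some real section vanishes at none of $z_1,\dots,z_M$. Pulling it back to $X$ gives a derivation
$$\partial=\omega(z)\frac{d}{dz},\qquad \partial\mathcal F_D\subset\mathcal F_{D+15},$$
with the same $\omega$ in every piece and for every $N$.

### 2.2 Propagating bounds across the surface

The next lemma is a stable form of the bound on the number of zeros.

**Lemma 2.** *Fix $t$, $M$ and $\partial$. For all integers $D,\mu\ge1$ and all $\eta>0$ there is a $K$, independent of $N$, such that every $f\in\mathcal F_D$ has the following properties.*

*(a) If $\|f_v\|_{(1)}\ge1$ on more than $\eta N$ pieces, then $\|f_v\|_{(1)}\ge1/K$ on all but $\eta N$ pieces.*

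*(b) If $\max_{j<\mu}|\partial^jf|\le1$ at more than $(D/\mu+1)N$ evaluation points, then $\|f_v\|_{(4)}\le K$ on all but $\eta N$ pieces.*

*Proof.* We may assume that $f\neq0$ and $\eta\le1/M$. Pull back a smooth conformal metric from $X_0$, and let $\mathbb E$ denote the average over $X$. For Lipschitz $g$ we have, uniformly in $N$,
$$\operatorname{Var}g\le C\,\mathbb E|\nabla g|^2. \tag{2}$$
This is the standard transfer of a spectral gap from a graph to a cover [6]. Indeed, by the Poincaré and trace inequalities, the Dirichlet energy of $g$ on a piece controls both its variance there and the squared difference between its mean on the piece and its mean on each boundary circle. Adjacent pieces share a circle, so the spectral gap of the graph controls the variance of the means.

Fix a smooth function $\psi$ on $X_0\setminus\{\infty\}$ that vanishes on $|z|\le5$ and equals $\log|z|$ near $\infty$. Put $u=\log|f|-D\psi$ on $X$. This function is smooth except at finitely many points, where it tends to $-\infty$. Elsewhere $\nabla^2u\ge-CD$. Let $s$ be a median of $u$.

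For $g=(u-s)_+$, integration by parts gives
$$\mathbb E|\nabla g|^2=-\mathbb E\,g\nabla^2u\le CD\,\mathbb Eg.$$
Since $g$ vanishes on half of $X$, we have $\mathbb Eg^2\le2\operatorname{Var}g$. Thus (2) yields $\mathbb Eg\le CD$. By subharmonicity, $\log\|f_v\|_{(4)}-s$ is at most a constant times the integral of $g$ over piece $v$. It therefore exceeds $T$ on at most $CDN/T$ pieces.

Next take $g=\min\{(u-s+T)_+,T\}$. The same integration by parts gives $\mathbb E|\nabla g|^2\le CDT$. Since $g=T$ on half of $X$, (2) shows that $\{u\le s-T\}$ has relative area at most $CD/T$. Hence $\log\|f_v\|_{(1)}\le s-T$ on at most $CDN/T$ pieces.

For a large constant $T$, all but $\eta N$ pieces are therefore *typical*, meaning that
$$e^{-T}\le\|e^{-s}f_v\|_{(1)}\le\|e^{-s}f_v\|_{(4)}\le e^T. \tag{3}$$
In case (a), one of the given pieces is typical, and the claim follows with $K=e^{2T}$.

For (b), we claim that there is a constant $\tau>0$ with the following property: if $\max_{j<\mu}|\partial^jf|\le\tau e^s$ at $l$ evaluation points of a typical piece, then that piece contains at least $l\mu$ zeros of $f$. Otherwise, by (3) and Montel's theorem, a sequence of counterexamples $e^{-s}f_v$ would converge to a nonzero function with $l$ zeros of order at least $\mu$. This contradicts Hurwitz's theorem.

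The atypical pieces contain at most $N$ evaluation points. So if $\tau e^s\ge1$, the hypothesis of (b) would give $f$ more than $DN$ zeros. Hence $e^s<1/\tau$, and (b) follows from (3). ∎

### 2.3 Bounding $\xi_{lric}$

Fix $\epsilon>0$ with $1/\epsilon$ an integer and $\beta+10\epsilon<\alpha$. Lemma 3 below, which does not involve the surface, supplies integers $d$ and $\mu$ that depend only on $\epsilon$. Set
$$M=40(d+1)/\epsilon,\qquad D_0=\lfloor(1-\beta-6\epsilon)M\rfloor,\qquad D_1=\epsilon\mu M+8.$$
Fix $t$ so that Lemma 1 holds for $D_0$ and $D_1$, and then fix $\partial$. The kernel $\mathcal K\subset\mathbb R^n$ of our matrix consists of the vectors $c$ satisfying three sets of constraints.

**Surface constraints.** Consider the matrix of $\zeta\mapsto(f_v^\zeta(z_i))_{v\le N,\,i\le M}$ for $D=D_0$. Approximate its entries by rationals to within $n^{-3}$, keeping its identity submatrix, and let $\mathcal C$ be the range of the result. We require $c\in\mathcal C$. The codimension of $\mathcal C$ is $(M-D_0+7)N\le(\beta+7\epsilon)n$. Since $\zeta$ is a subvector of $c$, each $c\in\mathcal C$ has an associated $f\in\mathcal F_{D_0}$ with
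$$|f_v(z_i)-c_{v,i}|\le n^{-2}\|c\|_*\quad\text{for all }v,i. \tag{4}$$

**Star constraints.** Let $\Delta=64^j$ be a constant, to be chosen *after all other constants*. Take $N=\Delta N_0$ with $N_0$ a perfect square. Let $\Gamma$ be the $2j$th power of the normalized adjacency matrix of the expander on $N_0$ vertices. Its nontrivial eigenvalues have modulus at most $\lambda=0.81^j$.

Form a bipartite multigraph with $\Delta\Gamma_{ww'}$ edges between left vertex $w$ and right vertex $w'$, and identify its $N$ edges with the pieces. The *star* $w$ consists of the $n_0=M\Delta$ coordinates in the pieces at vertex $w$. The left stars partition the coordinates, and so do the right stars.

For each star, draw an independent $p\times n_0$ standard Gaussian matrix $G_w$, where $p=\epsilon n_0$. Round its entries to multiples of $1/n$ to obtain $\tilde G_w$. We require $\tilde G_wc_w=0$, where $c_w$ is the restriction of $c$ to the star. This gives $2\epsilon n$ constraints.

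**Spreading constraints.** We require $c$ to lie in the kernel of a random $\epsilon n\times n$ sign matrix. By Kashin's theorem (see [12, Theorem 2.12]), there is a $\kappa=\kappa(\epsilon)>0$ such that, with probability $1-o(1)$, every such $c$ satisfies $\|c\|_1/n\ge\kappa\|c\|_*$.

Altogether $\operatorname{codim}\mathcal K\le(\beta+10\epsilon)n$. Let $A$ be a rational matrix with kernel $\mathcal K$ whose rows are orthogonal and have lengths in $[1/2,1]$. Gram–Schmidt followed by scaling by powers of two produces one.

Now let $c\in\mathcal K$ with $\|c\|_*=1$. Let $|T|\le(\beta+2\epsilon)n$, and put $s=\|c_{T^c}\|_1/n$. At least $(1-\beta-3\epsilon)n>(D_0+1)N$ coordinates of $c$ have modulus at most $s/\epsilon$. Apply (4) and Lemma 2(b) with multiplicity one and $\eta=\kappa^2/9$. It follows that all but $\eta n$ coordinates have modulus at most $Ks/\epsilon+o(1)$. By Cauchy–Schwarz on the remaining coordinates,
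$$\kappa\le\|c\|_1/n\le\kappa/3+Ks/\epsilon+o(1).$$
So $s$ is bounded below, and we obtain the following.

**Theorem 1.** *There is an integer $\Lambda\ge1/\epsilon$, independent of $\Delta$, such that with probability $1-o(1)$,*
$$\|c\|_*\le\Lambda\|c_{T^c}\|_1/n\qquad\text{for all }c\in\mathcal K\text{ and }|T|\le(\beta+2\epsilon)n, \tag{5}$$
$$\|h\|_*\le2\Lambda\operatorname{dist}_*(h,\mathcal K)\qquad\text{whenever }\|h\|_0\le(\beta+2\epsilon)n. \tag{6}$$

*Proof.* We have just proved (5). Applying it with $T=\operatorname{supp}h$ gives $\|c\|_*\le\Lambda\|h-c\|_*$ for all $c\in\mathcal K$, and (6) follows. ∎

## 3 Finding local lists

This section uses only the surface constraints. It is deterministic, and none of its constants depends on $\Delta$.

### 3.1 Interpolating a differential equation

For $Q=\sum_{b\in\mathcal B}q_bY_0^{b_0}\cdots Y_d^{b_d}$, write $Q[f]$ for the result of substituting $Y_j=\partial^jf$. Near an evaluation point, choose the coordinate $T$ that vanishes there and satisfies $\partial=d/dT$. If $f(0)=y$, then Taylor's formula gives
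$$f(T)=y-\sum_{j=1}^d\frac{(-T)^j}{j!}f^{(j)}(T)+T^{d+1}Z(T), \tag{7}$$
where the Taylor coefficients of $Z$ are fixed multiples of coefficients of $f$.

Accordingly, substitute $Y_0=y-\sum_{j=1}^d(-T)^jY_j/j!+T^{d+1}Z$ in $Q$. Expand in the indeterminates $T,Z,Y_1,\dots,Y_d$, modulo $T^\mu$. We call the resulting coefficients the *contact forms* at $y$. They are linear in the numbers $\partial^jq_b(0)$ for $j<\mu$, and polynomial in $y$. By (7), if they all vanish, then $Q[f]=O(T^\mu)$ for every $f$ with $f(0)=y$.

**Lemma 3** (after [5])**.** *There are $d$, $\mu$ and a nonempty set $\mathcal B\subset\mathbb Z_{\ge0}^{d+1}$, all of whose elements have total degree at most $(1+\epsilon)\mu$, for which there are at most $\epsilon\mu|\mathcal B|$ contact forms.*

*Proof.* Let $H_d=\sum_{j\le d}1/j$ and $W=(1+\epsilon/3)(d+1)/H_d$. Define $\mathcal B$ by
$$b_0\le\epsilon\mu/3,\qquad\sum_{j\ge1}jb_j\le W\mu,\qquad\sum_{j\ge1}b_j\le(1+2\epsilon/3)\mu .$$
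Let $V$ be the volume of the simplex $\{u\in\mathbb R_{\ge0}^d:\sum ju_j\le W\}$. The mean of $\sum u_j$ over this simplex is $WH_d/(d+1)=1+\epsilon/3$. By Markov's inequality, at least an $\epsilon/5$ fraction of the simplex has $\sum u_j\le1+2\epsilon/3$. Hence, as $\mu\to\infty$,
$$|\mathcal B|\ge(1-o(1))\,\epsilon^2V\mu^{d+1}/15 .$$

In the substitution, each new factor $Y_j$ comes with $T^j$, and each factor $Z$ comes with $T^{d+1}$. So a monomial $T^iZ^h\prod Y_j^{e_j}$ that survives modulo $T^\mu$ has $i<\mu$, $h<\mu/(d+1)$ and $\sum je_j\le(W+1)\mu$. The number of such monomials is at most
$$(1+o(1))\frac{V\mu^{d+2}}{d+1}\Big(1+\frac1W\Big)^d .$$
Its ratio to $\mu|\mathcal B|$ is at most $(15+o(1))\,\epsilon^{-2}e^{H_d/(1+\epsilon/3)}/(d+1)$. Since $H_d\le1+\log d$, this is below $\epsilon$ when first $d$ and then $\mu$ are taken large. ∎

### 3.2 Counting approximate solutions

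Fix $K$. Let $\mathcal H$ be the set of functions that are holomorphic on $|z|<4$, real on the real axis, and bounded by $K$. It is compact under locally uniform convergence. Call $Q$ *admissible* if all $q_b$ lie in $\mathcal H$ and some $q_b$ has $\|q_b\|_{(1)}\ge1/K$.

Exact solutions of an algebraic differential equation can be found by differentiating the equation in the variables $Y_j$ until it becomes nonsingular; see Kopparty [17]. An approximate solution may be neither clearly singular nor clearly nonsingular. The next lemma shows that this happens at only boundedly many scales.

**Lemma 4.** *Let $J=(d+1)(2\mu+1)$. For every $\delta_0>0$ and every integer $I$ there are rationals $\delta_0>\delta_1>\dots>\delta_I>0$ with the following property. For each admissible $Q$ there are sets*
$$\mathcal L_i(Q)\subset\delta_i\mathbb Z^M,\qquad|\mathcal L_i(Q)|\le\delta_i^{-d-1}\qquad(1\le i\le I).$$
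*If $f\in\mathcal H$ and $\|Q[f]\|_{(3)}\le\delta_I$, then for all but $J$ indices $i$, the set $\mathcal L_i(Q)$ contains every grid point within $\ell_\infty$-distance $2\delta_i$ of $(f(z_1),\dots,f(z_M))$.*

*Proof.* We choose each $\delta_i$ sufficiently small in terms of $\delta_{i-1}$. Fix $b$ with $\|q_b\|_{(1)}\ge1/K$. Let $Q_j$ be the coefficient of $\prod_{l>j}Y_l^{b_l}$ when $Q$ is viewed as a polynomial in $Y_{j+1},\dots,Y_d$. Thus $Q_d=Q$ and $Q_{-1}=q_b$. For $0\le j\le d$ and $0\le s\le2\mu$, let $P_{j,s}$ be the $s$th derivative of $Q_j$ with respect to $Y_j$.

For all but $J$ indices $i$, none of the $J$ numbers $\|P_{j,s}[f]\|_{(3)}$ lies in $(\delta_i,\delta_{i-1}]$. Fix such an $i$, and call a number *small* if it is at most $\delta_i$. The number for $(j,s)=(d,0)$ is small.

Suppose that, for some $j$, the numbers are small for all $s$. Taylor expansion in $Y_j$ about $\partial^jf$ then gives
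$$\|Q_{j-1}[f]\|_{(3)}\le C\delta_i<\min(\delta_{i-1},1/K).$$
For $j=0$ this is impossible, and for $j\ge1$ it shows that the number for $(j-1,0)$ is small. Descending in $j$, we find some $P=P_{j,s}$, which involves only $Y_0,\dots,Y_j$, with
$$\|P[f]\|_{(3)}\le\delta_i,\qquad\|P_{Y_j}[f]\|_{(3)}\ge\delta_{i-1}. \tag{8}$$

It remains to cover the set of $f\in\mathcal H$ that satisfy (8) for a given $P$. In the rest of the proof, constants may depend on $\delta_{i-1}$ but not on $\delta_i$ or $Q$.

The pairs $(Q,f)$ satisfying the second inequality in (8) form a compact set, on which $P_{Y_j}[f]\not\equiv0$. So there is a $c>0$ such that each pair has a circle $|z|=R\in[1,3]$ on which $|P_{Y_j}[f]|\ge2c$ and $|\omega|\ge c$. Partition $\mathcal H$ into boundedly many cells, so small that $P_{Y_j}[f]$ varies by at most $c$ on $|z|\le3$ as $f$ ranges over the convex hull of a cell. In each cell that contains a solution of (8), fix the circle of one such solution.

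Let $f$ and $g$ be two solutions of (8) in the same cell, and put $h=f-g$. Then
$$\sum_{l\le j}A_l\,\partial^lh=P[f]-P[g],\qquad A_l=\int_0^1P_{Y_l}[g+\tau h]\,d\tau .$$
On the circle the $A_l$ are bounded, $|A_j|\ge c$, and the right side has modulus at most $2\delta_i$. Gronwall's inequality along the circle (or division, if $j=0$), followed by the maximum principle, gives
$$\|h\|_{(1)}\le C\Big(\delta_i+\sum_{l<j}|\partial^lh(R)|\Big).$$
The numbers $\partial^lf(R)$ for $l<j$ are real and bounded. Hence the evaluation vectors of the solutions of (8) are covered by $C\delta_i^{-d}$ sets of diameter $C\delta_i$. Taking all nearby grid points, for all $P$, gives at most $C'\delta_i^{-d}$ points. Choose $\delta_i\le1/C'$. ∎

We hard-wire these sets into the decoder. A fixed number of Taylor coefficients of the $q_b$, known to fixed accuracy, determine $Q[f]$ to within $\delta_I/2$ in $\|\cdot\|_{(3)}$, for all admissible $Q$ and all $f\in\mathcal H$. There are finitely many rounded coefficient vectors. For each one, a table stores the sets $\mathcal L_i(Q')$ of one admissible $Q'$ compatible with it, or empty sets if there is no such $Q'$. The conclusion of Lemma 4 holds for the stored sets whenever $Q$ is admissible and $\|Q[f]\|_{(3)}\le\delta_I/2$.

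### 3.3 Computing the lists

Let $\eta,\delta_0>0$ be given, and put $\eta_1=\min(\eta/4,\epsilon/2,1/(2D_1))$. Let $\sigma>0$ be a small rational. The implied constants below do not depend on $\sigma$.

The input is a vector $r$ with $\|r\|_*\le1$. Clip its entries to $[-1/\epsilon,1/\epsilon]$ and round them to $\sigma\mathbb Z$, obtaining $\bar r$. Everything that follows is computed from $\bar r$ alone.

We look for $Q$ with coefficients $q_b=f^{\zeta_b}\in\mathcal F_{D_1}$. There are $|\mathcal B|(\epsilon\mu M+1)N$ unknowns $\zeta=(\zeta_b)$. At each evaluation point take the contact forms at the corresponding entry of $\bar r$. This gives at most $\epsilon\mu|\mathcal B|MN$ linear forms in $\zeta$. Approximate each by a rational form, with error at most $\sigma\|\zeta\|_\infty$. This uses Lemma 1 and finitely many derivatives of $\omega$, stored to fixed accuracy.

Find a vertex of the section of the cube $\|\zeta\|_\infty\le1$ on which the rational forms vanish. At least $|\mathcal B|N$ of its coordinates equal $\pm1$. So some $q_b$ takes the value $\pm1$ in the closed unit disc of at least $N/D_1$ pieces. By Lemmas 1 and 2(a), there is a constant $K$ such that the restriction $Q_v$ of $Q$ to piece $v$ is admissible for all but $\eta_1N$ pieces.

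Now suppose that
$$c\in\mathcal C,\qquad\|c\|_*\le2,\qquad\|r-x-c\|_*\le\sigma\ \text{ for some $x$ with }\|x\|_0\le(\beta+2\epsilon)n. \tag{9}$$
Let $f$ be associated with $c$ as in (4). All but $\epsilon^2n$ entries of $c$ have modulus at most $2/\epsilon$. By Lemma 2(b), after enlarging $K$, we have $f_v\in\mathcal H$ on all but $\eta_1N$ pieces.

Discard the evaluation points in the other pieces and those in $\operatorname{supp}x$. Also discard the at most $2\epsilon^2n$ points where the entry of $r$ exceeds $1/\epsilon$ in modulus, or the entry of $r-x-c$ exceeds $\sigma/\epsilon$. At least $(1-\beta-3\epsilon)n$ points remain. At each of them, $f$ differs from $\bar r$ by $O(\sigma)$. The contact forms at the true value of $f$ are therefore $O(\sigma)$, and (7) gives
$$\max_{j<\mu}|\partial^jQ[f]|=O(\sigma).$$

On the other hand, $Q[f]\in\mathcal F_{D_2}$ with $D_2=D_1+\lfloor(1+\epsilon)\mu\rfloor(D_0+15d)$, and
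$$D_2/\mu+1\le(1-\beta-4\epsilon)M+30d+9<(1-\beta-3\epsilon)M .$$
Lemma 2(b) therefore gives $\|Q_v[f_v]\|_{(3)}=O(\sigma)$ on all but $\eta_1N$ pieces.

Apply Lemma 4 with $I=\lceil J/\eta_1\rceil$, and take $\sigma$ so small that the last bound is at most $\delta_I/2$. Let $\mathcal L_{v,i}$ be the sets that the table assigns to $Q_v$. The outcome is as follows.

**Theorem 2.** *For all $\eta,\delta_0>0$ there are scales $\delta_1,\dots,\delta_I<\delta_0$ such that the following holds for every sufficiently small fixed $\sigma$. From $r$ with $\|r\|_*\le1$ one can compute in polynomial time sets $\mathcal L_{v,i}\subset\delta_i\mathbb Z^M$ of size at most $\delta_i^{-d-1}$. They depend only on $\bar r$, which takes at most $(3/(\epsilon\sigma))^n$ values. For every $c$ satisfying (9) there is an $i$ such that, on all but $\eta N$ pieces $v$, the rounding of $c_v$ to $\delta_i\mathbb Z^M$ lies in $\mathcal L_{v,i}$.*

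*Proof.* We have shown that Lemma 4 applies on all but $3\eta_1N$ pieces. Each piece on which it applies fails for at most $J$ of the $I$ indices. So some index fails on at most $\eta_1N$ of these pieces. By (4), the rounding of $c_v$ is within $2\delta_i$ of the evaluation vector of $f_v$. ∎

## 4 Shortening and joining the lists

There are exponentially many ways to choose one element from each local list. The star constraints reduce this to a constant. Set
$$\theta=\frac{\epsilon}{200\Lambda^2},\qquad\gamma=\frac{\theta^2}{41},\qquad\eta=\frac{\epsilon\gamma}{10}.$$
Take $\delta_0\le\min(\gamma,e^{-4})$ sufficiently small in terms of $\epsilon$ and $\gamma$. Apply Theorem 2, and fix an allowed $\sigma\le\gamma$. Only $\Delta$ remains to be chosen.

### 4.1 Probabilistic approach to shortening the lists

Fix $\bar r$ and $i$, and write $\delta=\delta_i$. For a star $w$, let $\mathcal N_w$ be the set of $u\in\delta\mathbb Z^{n_0}$ such that $\|u\|_*\le3/\gamma$ and $u_v\in\mathcal L_{v,i}$ for all but $\epsilon\Delta/10$ pieces $v$ of the star.

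To count $\mathcal N_w$, choose the exceptional pieces, then the list elements on the other pieces, and finally a lattice point in a ball of dimension at most $p/10$. Since $p=40(d+1)\Delta$, this gives
$$|\mathcal N_w|\le2^\Delta\,\delta^{-p/40}\,\big(C(\epsilon,\gamma)/\delta\big)^{p/10}\le\delta^{-p/4}.$$

Let $s_w$ be the greatest length of a sequence $u_1,u_2,\dots$ in $\mathcal N_w$ with two properties. Each term has $\operatorname{dist}_*$ greater than $\gamma$ from the span of its predecessors, and each term satisfies $\|G_wu_j\|_2\le5\delta n_0$.

Fix a sequence with the first property. Given $G_wu_1,\dots,G_wu_{j-1}$, the vector $G_wu_j$ is Gaussian with covariance at least $\gamma^2n_0I_p$. Multiplying its maximal density by the volume of the ball bounds the conditional probability of the second property by
$$\Big(\frac{25e\,\delta^2}{\epsilon\gamma^2}\Big)^{p/2}\le\delta^{3p/4}.$$
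Hence $\mathbb P(s_w\ge s)\le\delta^{ps/2}\le e^{-2ps}$, and so $\mathbb Ee^{ps_w}\le2$. The $2N_0$ variables $s_w$ are independent and $pN_0=\epsilon n$. Therefore
$$\mathbb P\Big(\sum_ws_w>SN_0\Big)\le4^{N_0}e^{-\epsilon Sn}.$$

Choose a constant $S$ large enough to absorb a union bound over all $(\bar r,i)$. The essential point is that *$S$ does not depend on $\Delta$*. With probability $1-o(1)$, for every $(\bar r,i)$, at most $\gamma N_0$ stars have $s_w>S/\gamma$. Also $\mathbb P(\|G_w\|>3\sqrt{n_0})\le e^{-n_0/2}$. So for large $\Delta$, with probability $1-o(1)$, at most $\gamma N_0$ stars have $\|G_w\|>3\sqrt{n_0}$. We assume both events from now on.

Call $u\in\mathcal N_w$ a *survivor* if $\|\tilde G_wu\|_2\le4\delta n_0$. For large $n$ this implies $\|G_wu\|_2\le5\delta n_0$. So in the norm $\|\cdot\|_*$, all survivors lie within $\gamma$ of a subspace of dimension $s_w$. If $s_w\le S/\gamma$, a volume bound in that subspace shows that a maximal $3\gamma$-separated set of survivors has at most
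$$\ell=\big\lceil(1+6/\gamma^2)^{S/\gamma}\big\rceil$$
elements. The decoder finds such a set by exhaustive search, since stars have constant size. It then pads or truncates the set to exactly $\ell$ *candidates* $u_{w,1},\dots,u_{w,\ell}$.

Let $c\in\mathcal K$ satisfy (9), and let $i$ be the index given by Theorem 2. On each side of the graph, at most $\gamma N_0$ stars have $\|c_w\|_*>2/\gamma$, and at most $\gamma N_0$ stars have more than $\epsilon\Delta/10$ exceptional pieces. Exclude these, together with the two kinds of stars above.

On every remaining star, the rounding of $c_w$ lies in $\mathcal N_w$. It survives because $\tilde G_wc_w=0$. Consequently,
$$\min_j\|u_{w,j}-c_w\|_*\le4\gamma\quad\text{for all but $4\gamma N_0$ stars on each side.} \tag{10}$$

### 4.2 Spectral approach to joining the lists

We need a form of the local-to-global correlation inequality of Barak, Raghavendra and Steurer [3]. The enumeration that follows is in the spirit of the expander decoders of Srivastava and Tulsiani [21].

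**Lemma 5.** *Let $B$ be a symmetric stochastic matrix whose nontrivial eigenvalues have modulus at most $\lambda\le\tau^2/2$. If $|F_{ij}|\le B_{ij}$ for all $i,j$, then $F$ has at most $4/\tau^4$ singular values of size at least $\tau$.*

*Proof.* Let the columns of $\Phi$ and $\Psi$ be the $s$ left and right singular vectors in question, and let $\varphi_i$ and $\psi_j$ be the rows of these matrices. Put
$$k_{ij}=\Big\langle\frac{\varphi_i\otimes\varphi_i}{\|\varphi_i\|_2},\frac{\psi_j\otimes\psi_j}{\|\psi_j\|_2}\Big\rangle\le|\langle\varphi_i,\psi_j\rangle|,$$
with the convention $0/0=0$. Splitting $B$ into its constant part and a matrix of norm at most $\lambda$ gives
$$\sum B_{ij}k_{ij}\le\|\Phi\Psi^T\|_F+\lambda s=\sqrt s+\lambda s.$$
Also $\sum B_{ij}\|\varphi_i\|_2\|\psi_j\|_2\le s$. By Cauchy–Schwarz,
$$(\tau s)^2\le\Big(\sum B_{ij}|\langle\varphi_i,\psi_j\rangle|\Big)^2\le s(\sqrt s+\lambda s),$$
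and the claim follows. ∎

Since $\ell$ does not depend on $\Delta$, we can now fix $\Delta$ so large that $\lambda\le(\gamma/\ell)^2/2$.

Consider the metric $\operatorname{dis}(u,u')=\frac1n\sum_l\min(1,|u_l-u'_l|)$. A choice $a$ of one candidate for each left star defines a vector $U(a)\in\mathbb R^n$ and an indicator vector $\chi_a\in\{0,1\}^{N_0\ell}$ of norm $\sqrt{N_0}$. Define $U'(a')$ and $\chi_{a'}$ in the same way for the right stars. Then
$$\operatorname{dis}(U(a),U'(a'))=\frac{\langle\chi_a,H\chi_{a'}\rangle}{N_0},\qquad H_{(w,j),(w',j')}=\frac1{n_0}\sum_{l\in w\cap w'}\min\big(1,|u_{w,j}(l)-u_{w',j'}(l)|\big).$$

Entrywise, $0\le H/\ell\le\Gamma\otimes(\mathbf 1\mathbf 1^T/\ell)$. Thus $\|H\|\le\ell$, and by Lemma 5 only boundedly many singular values of $H$ exceed $\gamma$. Compute an approximation to $H$ of bounded rank, with error at most $2\gamma$ in operator norm. A net in its range gives a set of vectors $g$, of bounded size, such that every $H\chi_{a'}$ is within $8\gamma\sqrt{N_0}$ of some $g$. For each $g$, choose $\hat a$ to minimize $\langle\chi_{\hat a},g\rangle$, which can be done star by star. Output $r-U(\hat a)$. Do this for every $i\le I$.

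By (10), there are $a$ and $a'$ such that $U(a)$ and $U'(a')$ are both within $8\gamma$ of $c$ in the metric $\operatorname{dis}$. For the $g$ that approximates $H\chi_{a'}$,
$$\operatorname{dis}(U(\hat a),U'(a'))\le\operatorname{dis}(U(a),U'(a'))+16\gamma\le32\gamma .$$
Hence $\operatorname{dis}(U(\hat a),c)\le40\gamma$. This gives a coarse list decoder.

**Theorem 3.** *There is a constant $L_0$ such that the following holds with probability $1-o(1)$. From any $r$ with $\|r\|_*\le1$, the above algorithm computes at most $L_0$ vectors in polynomial time. If*
$$\|x\|_0\le(\beta+2\epsilon)n,\qquad\|x\|_*\le1,\qquad\operatorname{dist}_*(r-x,\mathcal K)\le\sigma,$$
*then some output $u$ satisfies $|u_l-x_l|\le\theta$ for all but $\theta n$ coordinates $l$.*

*Proof.* The orthogonal projection $c$ of $r-x$ onto $\mathcal K$ satisfies (9). So some output has $\operatorname{dis}(u,x)\le40\gamma+\sigma\le\theta^2$. Markov's inequality finishes the proof. ∎

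## 5 Lifting to arbitrary accuracy

Calling the coarse decoder once for each order of magnitude of the entries of $x$ would produce an unbounded list. We instead precede each call by $\ell_1$-minimization with partially known support, as in Vaswani and Lu [24]. This step passes over scales that contain few entries without branching. Each call then discovers a fixed fraction of the support.

### 5.1 The decoder

Given $y$, find $r$ with $Ar=y$. Put $\nu=1/(16\Lambda^2)$. The decoder explores a tree of depth $2/\nu$ whose nodes are sets $T\subset[n]$, starting from $T=\emptyset$. At a node $T$ it does the following.

1. Find $z\in r+\mathcal K$ that minimizes $\|z_{T^c}\|_1$.
2. Obtain $\bar z$ from $z$ by keeping the entries in $T$ and the $\lfloor\nu n\rfloor$ largest entries outside $T$. Add $\bar z$ to the output list.
3. Let $r'$ be the projection of $r-\bar z$ onto $\mathcal K^\perp$, and let $\rho=\|r'\|_*$. If $\rho=0$, the node has no children. Otherwise choose a power of two $\tau\in[4\Lambda\rho,8\Lambda\rho]$ and apply Theorem 3 to $r'/\tau$.
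4. For each output $u$, create the child $T\cup\{l:|\bar z_l+\tau u_l|>\theta\tau\}$.

The tree has at most $L=(L_0+1)^{2/\nu}$ nodes. Each node needs linear programming, linear algebra and table look-ups. Only the set $T$ passes between nodes, so the running time is polynomial in the bit length of the input.

Fix $x$ with support $S$, where $|S|\le\beta n$, and put $e=\operatorname{dist}_*(r-x,\mathcal K)$. Consider a node with $|T\setminus S|\le\epsilon n$. Let $E$ index the $\lfloor\nu n\rfloor$ largest entries of $x$ outside $T$. Let $b$ be the largest modulus of an entry of $x$ outside $T\cup E$.

Choose $x'\in r+\mathcal K$ with $\|x'-x\|_*=e$, and put $g=z-x'\in\mathcal K$. The minimality of $z$ gives
$$\|g_{T^c}\|_1\le2\|g_E\|_1+2\|x'_{(T\cup E)^c}\|_1 .$$
By (5), $\|g_E\|_1\le\sqrt\nu\,n\|g\|_*\le\|g_{T^c}\|_1/4$. Hence $\|g_{T^c}\|_1\le4n(b+e)$, and a second use of (5) gives $\|z-x\|_*\le5\Lambda(b+e)$. Therefore
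$$\rho\le\|z-\bar z\|_*\le\|z-x_{T\cup E}\|_*\le6\Lambda(b+e). \tag{11}$$
The vector $x-\bar z$ has at most $(\beta+\epsilon+\nu)n\le(\beta+2\epsilon)n$ nonzero entries, so (6) gives
$$\|x-\bar z\|_*\le2\Lambda(\rho+e). \tag{12}$$

If $\sigma\rho\le e$, call the node *successful*. In that case (12) gives
$$\|x-\bar z\|_*\le4\Lambda e/\sigma. \tag{13}$$

Otherwise $e<\sigma\rho$. By (12), the vector $(x-\bar z)/\tau$ then satisfies the hypotheses of Theorem 3 for the input $r'/\tau$. So for some output $u$, the vector $\bar z+\tau u$ is within $\theta\tau$ of $x$ on all but $\theta n$ coordinates. The corresponding child gains at most $\theta n$ indices outside $S$.

Since $\sigma\le1/(12\Lambda)$, inequality (11) also gives
$$b\ge\frac{\rho}{12\Lambda}\ge\frac{\tau}{96\Lambda^2}>2\theta\tau .$$
More than $\nu n$ entries of $x$ outside $T$ have modulus at least $b$. The same child therefore gains at least $(\nu-\theta)n\ge\nu n/2$ indices of $S$.

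Follow these children from the root. Along this path $|T\setminus S|\le(2/\nu)\theta n\le\epsilon n$, so the argument applies at every node. Since $|S|<n$, the path reaches a successful node in fewer than $2/\nu$ steps.

We can now state the main theorem. Write $\operatorname{tail}_k(x)=\min_{\|x'\|_0\le k}\|x-x'\|_2$.

**Theorem 4** (Stable list recovery for all $\beta<\alpha$)**.** *Let $0<\beta<\alpha<1$. There are constants $C$ and $L$, a randomized polynomial-time construction of a rational $m\times n$ matrix $A$ with $m\le\alpha n$, and a deterministic decoder with access to the data of this construction. With probability $1-o(1)$ as $n\to\infty$, the following hold for $k=\lfloor\beta n\rfloor$.*

*(a) $\|A\|\le1$, and $\|Ax\|_2\ge\|x\|_2/C$ for every $k$-sparse $x$.*

*(b) For every rational $y$, the decoder returns a list $\mathcal D(y)$ of at most $L$ vectors, in time polynomial in $n$ and the bit length of $y$. For every $x\in\mathbb R^n$,*
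$$\min_{\hat x\in\mathcal D(y)}\|\hat x-x\|_2\le C\big(\|Ax-y\|_2+\operatorname{tail}_k(x)\big).$$

*Proof.* Suppose first that $n=M\Delta N_0$ with $N_0$ a perfect square. The singular values of $A$ lie in $[1/2,1]$. So (a) follows from (6), and $\sqrt n\,e\le2\|Ax-y\|_2$. For $k$-sparse $x$, part (b) now follows from (13). For general $x$, apply this to a best $k$-sparse approximation and use $\|A\|\le1$.

For other $n$, use the next length of the above form, which is $n+O(\sqrt n)$. Delete the surplus columns of $A$ and the surplus coordinates of the outputs. The row bound persists because $\beta+10\epsilon<\alpha$.

Finally, the construction takes polynomial time by Lemma 1. The rounded Gaussian entries can be sampled in polynomial time with total variation error $o(1)$. ∎

### 5.2 Consequences

For these matrices the sparsest-solution problem is tractable for every right-hand side, at all sparsity levels up to an arbitrary fixed fraction of $m$ below one.

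**Corollary 1.** *Assume the conclusion of Theorem 4, and let $s\le k$. For every rational $y$ one can compute in polynomial time an $s$-sparse $\hat x$ with*
$$\|A\hat x-y\|_2\le(2C+1)\min_{\|x\|_0\le s}\|Ax-y\|_2 .$$
*One can also compute all $k$-sparse solutions of $Ax=y$, of which there are at most $L$.*

*Proof.* Keep the $s$ largest entries of each element of $\mathcal D(y)$. This at most doubles its distance to any $s$-sparse vector. Return the resulting vector with the smallest residual. For the second statement, part (b) shows that every exact $k$-sparse solution belongs to $\mathcal D(y)$. ∎

When the signal is fixed before the matrix is drawn, the list can be removed. The signal needs no prior distribution, and the noise may still depend on the matrix.

**Corollary 2.** *Let $0<\beta<\alpha<1$. There are a constant $C'$, a random matrix $A'$ with at most $\alpha n$ rows, and a polynomial-time decoder that returns a single vector $\hat x(y)$, with the following property. For each fixed $x$ with $\|x\|_0\le\beta n$, with probability $1-o(1)$ we have $\|A'\|\le1$ and*
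$$\|\hat x(y)-x\|_2\le C'\|A'x-y\|_2\quad\text{for all rational }y.$$

*Proof.* Take $A$ from Theorem 4 for some $\alpha'\in(\beta,\alpha)$. Let $G$ have $\lfloor(\alpha-\alpha')n\rfloor$ rows of independent $N(0,1/n)$ entries, rounded to multiples of $n^{-2}$. Stack $A$ and $G$, and divide by 4, to obtain $A'$.

For $|T|\le k$ put $v_T=A_T^+Ax-x$, where $A_T^+$ is the pseudoinverse of the columns in $T$, extended by zeros. These vectors do not depend on $G$, and there are at most $2^n$ of them. By the Gaussian small-ball bound, there is a constant $c>0$ such that, with probability $1-o(1)$, $\|Gv_T\|_2\ge c\|v_T\|_2$ for all $T$. Also $\|G\|\le3$ with probability $1-o(1)$.

Decode the part of $4y$ that corresponds to $A$. Truncate each list element to its $k$ largest entries, and return the one that minimizes $\|A'\hat x-y\|_2$. With $e=\|A'x-y\|_2$, we get $\|A'(\hat x-x)\|_2=O(e)$. For $T=\operatorname{supp}\hat x$, the vector
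$$\hat x-x-v_T=A_T^+A(\hat x-x)$$
has norm $O(e)$ by Theorem 4(a). Hence $\|Gv_T\|_2=O(e)$, so $\|v_T\|_2=O(e)$, and finally $\|\hat x-x\|_2=O(e)$. ∎

## 6 Conclusion

In the linear regime, a lower restricted isometry constant bounded away from zero is available for every $\beta<\alpha$. We have shown that efficient list recovery of all sparse vectors, with bounded list size and bounded noise amplification, is available on the same range. Both are impossible for $\beta>\alpha$.

The result determines a threshold and does not give a practical algorithm. The constants $C$ and $L$ and the decoder's finite table depend only on $\alpha$ and $\beta$, but they come from compactness arguments and we have not estimated them. The matrix is also specially designed, and the theorem says nothing about decoding i.i.d. Gaussian measurements.

Two quantitative questions remain. The first is whether a list of size $L$ suffices whenever $\beta/\alpha<L/(L+1)$, as the generalized Singleton bound would suggest. The second is whether an efficiently decodable matrix can have isometry constants comparable to the Gaussian values bounded in [22].
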